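\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ac}{\mathsf a}
\newcommand{\nd}{\mathsf v}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\allowdisplaybreaks
\title{The Price of Parameter-Free Dynamic Regret\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization on a domain of diameter $D$ with one unbiased stochastic subgradient per round. The subgradient bound $G$, the moment order $p\in(1,2]$, and the bound $\sigma^p$ on the $p$-th noise moment are unknown. \citet{agg1} attained the minimax dynamic regret up to a factor that diverges as $p\to1$, and asked whether such a factor is necessary. It is not: against every comparator of path length $D(\Lambda_T-1)$, a horizon-free algorithm has expected regret at most
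\[
33\bigl(GD\sqrt{T\Lambda_T}+\sigma DT^{1/p}\Lambda_T^{(p-1)/p}\bigr).
\]
Under conditional moments, a variant attains the optimal noise term with probability $1-\delta$, in which $\Lambda_T$ becomes $\Lambda_T+\log(1/\delta)$. A second algorithm controls all intervals and comparators at once, and adds only $\log(T/(n\delta))$ to the normalized path length on an interval of length $n$. The best previous parameter-free bound adds $\log^2T$ and holds in expectation. Our interval noise term is optimal for each fixed $p$. Its constant depends on $p$, and we prove that on intervals, unlike on the whole horizon, no parameter-free learner can avoid this.
\end{abstract}

\section{Introduction}
Dynamic regret compares an online learner with a moving sequence of decisions \citep{zinkevich}. When gradients are observed through heavy-tailed noise, the right stepsize depends on the movement of that sequence, on the size of the gradients, and on the scale and tail of the noise. This paper asks what it costs to know none of them.

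Let $\X$ be a compact convex set of diameter $D$. The learner plays $x_t\in\X$ and observes an unbiased estimate $g_t$ of a subgradient of the convex loss $\ell_t$. The subgradient has norm at most $G$, and the error has $p$-th moment at most $\sigma^p$. For an interval $I$ of $n$ rounds and a comparator sequence $u$ in $\X$, put
\[
R_I(u)=\sum_{t\in I}\bigl(\ell_t(x_t)-\ell_t(u_t)\bigr),\qquad
\Lambda_I=1+\frac1D\sum_{t-1,t\in I}\norm{u_t-u_{t-1}}\in[1,n].
\]
We write $R_T$ and $\Lambda_T$ when $I=[T]=\{1,\dots,T\}$. All rates are expressed through
\begin{equation}\label{eq:rates}
A_n(k)=GD\sqrt{nk},\qquad B_n(k)=\sigma Dn^{1/p}k^{(p-1)/p}.
\end{equation}

Two recent papers give the best known bounds. \citet{agg1} shows that the minimax expected regret on $[T]$ has order $\min\{A_T(\Lambda_T)+B_T(\Lambda_T),GDT\}$. The parameter-free algorithm of that paper loses a factor of order $\min\{1+\log\frac p{p-1},\,1+\log(1+\log\Lambda_T)\}$. The paper leaves open whether an unbounded factor is necessary, and what the dependence on the confidence level is under conditional moment bounds. \citet{agg2} treats intervals under conditional moments. The expected regret there is $O(A_n(k)+B_n(k))$, with $k=\Lambda_I+\log(T/n)$ if $G,\sigma,p$ are known and $k=\Lambda_I+\log^2(2T)$ if they are not.

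\paragraph{Contributions.}
We answer both questions and close the gap on intervals for each fixed $p$; see Table~\ref{tab}.
\begin{itemize}[leftmargin=*]
\item \emph{A numerical price on the whole horizon.} Theorem~\ref{thm:main}(a) gives $\E R_T\le33(A_T(\Lambda_T)+B_T(\Lambda_T))$ for all $p\in(1,2]$ under unconditional moments. The algorithm uses none of $G,\sigma,p,\Lambda_T,T$.
\item \emph{The cost of confidence.} Under conditional moments, Theorem~\ref{thm:main}(b) gives the noise term $B_T(\Lambda_T+\log(1/\delta))$ with a numerical constant, for all comparators simultaneously. Theorem~\ref{thm:lower} shows that this term is optimal.
\item \emph{All intervals.} Theorem~\ref{thm:interval}(a) attains $k=\Lambda_I+\log(T/(n\delta))$ on one event of probability $1-\delta$, with a constant $O(1/(p-1))$ on the noise term. For fixed $p$, Corollary~\ref{cor:expect} matches the known-parameter rate of \citet{agg2}. If numerical constants are required, Theorem~\ref{thm:interval}(b) still reduces $\log^2T$ to $\log T\,(\log\log T)^3$.
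\item \emph{A separation.} Theorem~\ref{thm:separation} shows that no parameter-free learner attains the known-parameter interval rate with a numerical constant. The price of not knowing the noise is thus bounded on the whole horizon and unbounded on intervals.
\end{itemize}

\paragraph{Technical novelty.}
The whole-horizon results come from a deterministic inequality. For every gradient sequence and every comparator,
\begin{equation}\label{eq:intro}
\sum_{t=1}^T\inner{g_t,x_t-u_t}\le11D\inf_{\tau>0}\Bigl\{\Lambda_T\tau+\sum_{t=1}^T\min\bigl\{\norm{g_t},\norm{g_t}^2/\tau\bigr\}\Bigr\}.
\end{equation}
The algorithm is a chain of two-expert combinations in which each level skips the gradients above its own threshold. The thresholds decrease geometrically. Hence the costs of the levels that use a gradient form a geometric series, and the levels that skip it are charged once, together. No cost of selecting a level multiplies the static rate.

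On intervals, a fast level can be exploited repeatedly through the gradients it ignores. Like \citet{agg2}, we offset this with a penalty learned from the data. That paper calibrates one penalty per learning rate, and the calibration errors add up over rates and over doublings. We instead keep one account per \emph{gradient size}, shared by all levels that ignore that size. The error of an account is proportional to its size, up to logarithms, so the errors sum geometrically.

The separation uses a nested family of rare spikes. Over the whole horizon the spikes reverse the sign of the mean gradient. On each short interval, however, the history can also be explained by noise with $p$ close to one, under which the learner must follow the unreversed gradient.

\begin{table}[t]
\centering\small
\caption{Each row bounds the regret by $A_n(k)+B_n(k)$ times a factor of the stated order. Rows marked $*$ need only unconditional moments. Only the row marked $\dagger$ uses $G,\sigma,p$.}\label{tab}
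\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Result & Guarantee & $k$ & Factor\\
\midrule
\citet{agg1}$^*$ & $[T]$, expectation & $\Lambda_T$ & $1+\log\frac p{p-1}$\\
\textbf{Theorem~\ref{thm:main}(a)}$^*$ & $[T]$, expectation & $\Lambda_T$ & $1$\\
\textbf{Theorem~\ref{thm:main}(b)} & $[T]$, probability $1-\delta$ & $\Lambda_T+\log(1/\delta)$ & $1$\\
\midrule
\citet{agg2} & each interval, expectation & $\Lambda_I+\log^2(2T)$ & $1$\\
\citet{agg2}$^\dagger$ & each interval, expectation & $\Lambda_I+\log(T/n)$ & $1$\\
\textbf{Theorem~\ref{thm:interval}(a)} & all intervals, probability $1-\delta$ & $\Lambda_I+\log(T/(n\delta))$ & $1/(p-1)$\\
\textbf{Theorem~\ref{thm:interval}(b)} & all intervals, probability $1-\delta$ & $\Lambda_I+\log(T/\delta)(\log\log8T)^3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Dynamic regret with exact gradients.}
\citet{ader} obtained the optimal order $\sqrt{T\Lambda_T}$ by aggregating gradient descent learners that share one gradient. \citet{gokcesu} use multi-scale aggregation to obtain $O(D(\Lambda_T\sum_t\norm{g_t}^2)^{1/2})$. This is what \eqref{eq:intro} gives if the second term of each minimum is always taken. Our thresholds balance accumulated stability against regularization, in the manner of AdaHedge \citep{adahedge}. The infimum in \eqref{eq:intro} is equivalent to the $K$-functional between $\ell_1$ and $\ell_2$, which also governs Rademacher sums \citep{ms}.

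\paragraph{Interval regret.}
For bounded gradients, strongly adaptive regret was introduced by \citet{daniely} and combined with dynamic regret by \citet{cut20} and \citet{zly}. Chains of one-sided two-expert combinations are due to \citet{kp} and \citet{dm}. Our one-sided weight is a Prod update \citep{prod,sani} with a shifted entropy, as in \citet{jc}. Penalties calibrated by exposure-weighted sequential tests appear in \citet{agg2}, the work closest to Section~\ref{sec:alg2}. That paper also proves a $\log(T/n)$ lower bound in expectation, in an explicit regime, for learners that are optimal on the whole horizon.

\paragraph{Heavy-tailed noise.}
\citet{liu} shows that AdaGrad has optimal static expected regret without knowing $G,\sigma,p$. The high-probability regret bounds of \citet{zc} and \citet{ylw} use clipping tuned with problem parameters. Under unconditional moments a factor $\delta^{-1/p}$ is unavoidable \citep[Appendix~F]{agg1}, which is why our confidence bounds assume conditional moments. \citet{ch} study the price of adaptivity, and confidence lower bounds, for a fixed objective. Our filter combines truncation at past norms \citep{cut19} with trimming at an order statistic \citep{lm}. Uniformity over comparators uses the auxiliary-iterate argument of \citet{njls}.

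\section{Problem Setup}
We use the model of \citet{agg1}. The set $\X\subset\R^d$ is compact and convex with diameter $D>0$, $\Pi$ denotes Euclidean projection, $x_0\in\X$ is arbitrary, and $T\ge2$. The convex losses are fixed in advance and have measurable subgradient selections of norm at most $G$. We take $G>0$, since otherwise the regret is zero.

Let $\F_t$ be generated by the learner's seed and $g_1,\dots,g_t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. The point $x_t$ is $\F_{t-1}$-measurable, $s_t$ is the selected subgradient of $\ell_t$ at $x_t$, and $\E_tg_t=s_t$. Loss values are not observed. For some $p\in(1,2]$ and $\sigma\ge0$, the noise $\epsilon_t=g_t-s_t$ satisfies one of
\begin{align}
\E\norm{\epsilon_t}^p&\le\sigma^p\quad\text{for all }t,\tag{U}\label{U}\\
\E_t\norm{\epsilon_t}^p&\le\sigma^p\quad\text{almost surely, for all }t.\tag{C}\label{C}
\end{align}
By convexity, every interval of length $n$ and every comparator satisfy
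\begin{equation}\label{eq:lin}
R_I(u)\le\sum_{t\in I}\inner{s_t,x_t-u_t}\le GDn .
\end{equation}
In particular, every upper bound below may be capped by $GDn$.

\begin{definition}
A learner is parameter-free if its inputs are among $\X$, $D$, $x_0$, $T$, and a confidence level $\delta$.
\end{definition}

We write $a_t=\norm{g_t}$. The number $\theta_t(m)$ is the $m$-th largest of $a_1,\dots,a_{t-1}$, and is zero if $t\le m$. For a nonnegative sequence $a=(a_t)_{t\le T}$, put
\[
\psi(y,\tau)=\min\{y,y^2/\tau\},\qquad K(a;k)=\inf_{\tau>0}\Bigl\{k\tau+\sum_{t=1}^T\psi(a_t,\tau)\Bigr\},
\]
with $\psi(y,0)=y$. The symbol $\lesssim$ hides only numerical constants, which in particular do not depend on $p$. Logarithms without a subscript are natural.

\section{Algorithms}

\subsection{Algorithm 1: the whole horizon}
Level $j=0,1,\dots$ keeps a threshold $\lambda_{t,j}$, a point $z_{t,j}\in\X$, and a weight $w_{t,j}\in[0,1]$. Initially $z_{1,j}=x_0$ and $w_{1,j}=0$, and we set $\lambda_{t,j}=0$ for $t\le4^j$. Round $t$ has three steps.
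\begin{enumerate}[leftmargin=*]
\item Form $y_{t,j}=(1-w_{t,j})z_{t,j}+w_{t,j}y_{t,j+1}$, play $x_t=y_{t,0}$, and observe $g_t$.
\item For each $j$ with $k=4^j<t$, set
\begin{equation}\label{eq:lambda}
\lambda_{t,j}=\min\Biggl\{\sqrt{\lambda_{t-1,j}^2+\frac{a_t^2}k},\ \ \frac{a_t}{2k}+\sqrt{\lambda_{t-1,j}^2+\frac{a_t^2}{4k^2}}\Biggr\}.
\end{equation}
\item Level $j$ is \emph{active} if $0<a_t\le\lambda_{t,j}$. Inactive levels keep their point and weight. Active levels set
\[
z_{t+1,j}=\Pi_\X\Bigl(z_{t,j}-\frac{Dg_t}{\lambda_{t,j}}\Bigr),\qquad
w_{t+1,j}=\Pi_{[0,1]}\Bigl(w_{t,j}-\frac{\inner{g_t,y_{t,j+1}-z_{t,j}}}{D\lambda_{t,j}}\Bigr).
\]
\end{enumerate}
Since $w_{t,j}=0$ when $4^j\ge t$, the recursion in step~1 is finite. Round $t$ uses $O(\log(t+1))$ projections.

\emph{Filtered Algorithm~1} also takes $\delta$. It sets $L=\lceil\log(3/\delta)\rceil$ and runs Algorithm~1 on the vectors $\hat g_t=g_t\one\{a_t\le2\theta_t(L)\}$. The order statistic is computed from the unfiltered norms.

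\subsection{Algorithm 2: all intervals}\label{sec:alg2}
Algorithm~2 takes $T$, $\delta\in(0,1/2]$, and one of two fee rules, called \emph{sum} and \emph{max}. Let $M=\lceil\log_2(2T^2)\rceil$. Put $F=3$ for the sum rule and $F=2M+2$ for the max rule, and set
\[
L=\lceil\log(16F/\delta)\rceil,\qquad h(E)=L+2\log(T/E),\qquad\theta_t=\theta_t(2L).
\]

\paragraph{Levels.}
Level $i\in\Z$ sees $g_{t,i}=g_t\one\{a_t\le2^i\}$. It pays a predictable fee $b_{t,i}\ge0$, defined below, which is nondecreasing in $t$. The level is \emph{live} at round $t$ if
\begin{equation}\label{eq:live}
\max\{b_{t,i},\ \theta_t/(2T)\}\le2^i\le T\theta_t .
\end{equation}
The live rounds of a level form an interval, at the start of which $z_{t,i}=x_0$ and $w_{t,i}=0$. A level that is not live has $w_{t,i}=0$. Starting from $y_{t,i}=x_0$ for $2^i>T\theta_t$, define
\[
y_{t,i}=y_{t,i+1}+w_{t,i}(z_{t,i}-y_{t,i+1}),
\]
and play the common value $x_t$ of $y_{t,i}$ below all live levels. Each live level then updates
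\begin{equation}\label{eq:update}
\begin{gathered}
z_{t+1,i}=\Pi_\X(z_{t,i}-2^{-i}Dg_{t,i}),\qquad
c_{t,i}=2^{-i-2}\bigl(\inner{g_{t,i},z_{t,i}-y_{t,i+1}}/D+b_{t,i}\bigr),\\
w_{t+1,i}=\Pi_{[0,1]}\bigl(w_{t,i}-(w_{t,i}+V_{t,i}^{-2})c_{t,i}\bigr),
\end{gathered}
\end{equation}
where $V_{t,i}=1+\sum c_{s,i}^2$, the sum running over its live rounds $s\le t$. By \eqref{eq:live}, $|c_{t,i}|\le1/2$.

\paragraph{Accounts.}
An account $\ac=(S,i,m)$ consists of integers $i<m$ and a set $S$ of levels. It is \emph{single} if $S=\{i\}$ and \emph{pooled} if $S=\{r\in\Z:r\le i\}$. Its exposure and its claim at round $t$ are
\[
W_t=\min\Bigl\{1,\sum_{r\in S}w_{t,r}\Bigr\},\qquad Z_t=2^{-m}a_t\one\{2^i<a_t\le2^m\}\in[0,1].
\]
The account keeps a rate $\hat q_t$, with $\hat q_1=0$, and divides time into consecutive batches. After round $t$, let $N=\sum W_sZ_s$ and $E=\sum W_s$ over the current batch. If $E>0$ and $N\ge2h(E)$, the batch \emph{closes} and $\hat q_{t+1}=\max\{\hat q_t,2N/E\}$. Otherwise $\hat q_{t+1}=\hat q_t$. The \emph{price} of the account is $2^m\hat q_t$.

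\paragraph{Fees.}
The sum rule keeps the pooled accounts with $m=i+1$, and $b_{t,r}$ is the sum of the prices of those with $r\in S$. The max rule keeps all single and pooled accounts with $m-i\le M$, and $b_{t,r}$ is twice the largest price among those with $r\in S$.

\medskip
Each gradient makes claims on finitely many accounts, so the fees are finite. At most $M+1$ levels are live, so a round uses $O(\log T)$ projections. Accounts with $2^i<\theta_t/(2T)$ no longer affect a live level. Accounts with $2^i>T\theta_t$ have closed no batch, and are determined by one exposure total and fewer than $2L$ past rounds. The bookkeeping per round is therefore polylogarithmic in $T/\delta$.

\section{Upper Bounds}

\begin{theorem}[Whole horizon]\label{thm:main}
Let $p\in(1,2]$ and $T\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under \eqref{U}, for every fixed comparator, Algorithm~1 satisfies
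\[
\E R_T(u)\le\min\bigl\{33\bigl(A_T(\Lambda_T)+B_T(\Lambda_T)\bigr),\ GDT\bigr\}.
\]
\item Under \eqref{C}, for $\delta\in(0,1/2]$, with probability at least $1-\delta$ filtered Algorithm~1 satisfies, for all comparators simultaneously,
\[
R_T(u)\lesssim A_T(\Lambda_T)+B_T\bigl(\Lambda_T+\log(1/\delta)\bigr)+GD\log(1/\delta).
\]
\end{enumerate}
\end{theorem}

By \citet[Theorem~6.1]{agg1}, the minimax expected regret over comparators with $\Lambda_T\le\Lambda$ is at least $\frac1{20}\min\{A_T(\Lambda)+B_T(\Lambda),GDT\}$, even when all parameters are known. Algorithm~1 is therefore within a factor $660$ of minimax for all $G,\sigma,p,\Lambda,T$ at once. The gain is in uniformity: for moderate $p$, the explicit constants of that paper are smaller than ours. In part~(b), the last term is at most the first whenever $\log(1/\delta)\le\sqrt{T\Lambda_T}$.

\begin{theorem}[All intervals]\label{thm:interval}
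Assume \eqref{C} and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~2 satisfies the following for all intervals $I\subseteq[T]$ and all comparators simultaneously, where $n=|I|$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With the sum rule, $R_I(u)\lesssim A_n(k)+B_n(k)/(p-1)$ for $k=\Lambda_I+\log\frac T{n\delta}$.
\item With the max rule, $R_I(u)\lesssim A_n(k)+B_n(k)$ for $k=\Lambda_I+\log(T/\delta)(\log\log8T)^3$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Expected interval regret]\label{cor:expect}
Assume \eqref{C} and fix $I$ and $u$. With the sum rule and $\delta=1/2$,
\[
\E R_I(u)\lesssim A_n(k)+B_n(k)/(p-1)^2,\qquad k=\Lambda_I+\log(T/n).
\]
With the max rule and $\delta=1/T$, $\E R_I(u)\lesssim A_n(k)+B_n(k)$ for $k=\Lambda_I+\log T\,(\log\log8T)^3$.
\end{corollary}

Sections~\ref{sec:level}--\ref{sec:proof1} prove Theorem~\ref{thm:main}. Sections~\ref{sec:accounts} and~\ref{sec:proof2} prove the interval results.

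\subsection{One level}\label{sec:level}
The first lemma is the moving-comparator bound of \citet{zinkevich}; Appendix~\ref{app:aux} recalls the proof. It also applies along any subsequence of rounds, because deleting rounds cannot increase a path length.

\begin{lemma}[Projected steps]\label{lem:ogd}
On a closed convex set of diameter at most $D$, let $z_{t+1}=\Pi(z_t-Df_t/\lambda_t)$, where the vectors $f_t$ and the feasible point $z_1$ are arbitrary and $0<\lambda_1\le\dots\le\lambda_n$. Every feasible sequence $u$ of path length $P$ satisfies
\[
\sum_{t=1}^n\inner{f_t,z_t-u_t}\le\lambda_n\Bigl(\frac D2+P\Bigr)+\frac D2\sum_{t=1}^n\frac{\norm{f_t}^2}{\lambda_t}.
\]
\end{lemma}

\begin{lemma}[Thresholds]\label{lem:threshold}
In Algorithm~1, $\lambda_{t,j}$ is nondecreasing in $t$, and $\lambda_{t,j+1}\le\lambda_{t,j}/2$. Moreover, for $k=4^j$,
\[
k\lambda_{T,j}\le K(a;k),\qquad\sum_{t=1}^T\psi(a_t,\lambda_{t,j})\le3K(a;k).
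\]
\end{lemma}
\begin{proof}
Let $t>k$. If $a_t>0$, the two expressions in \eqref{eq:lambda} are the positive roots in $\lambda$ of $k(\lambda^2-\lambda_{t-1,j}^2)-a_t^2$ and $k(\lambda^2-\lambda_{t-1,j}^2)-a_t\lambda$. Each polynomial is negative between zero and its positive root. Hence
\begin{equation}\label{eq:balance}
k(\lambda_{t,j}^2-\lambda_{t-1,j}^2)=\min\{a_t^2,\ a_t\lambda_{t,j}\},
\end{equation}
and this also holds if $a_t=0$. Monotonicity in $t$ follows.

The right side of \eqref{eq:lambda} is nondecreasing in $\lambda_{t-1,j}$ and nonincreasing in $k$, so $\lambda_{t,j+1}\le\lambda_{t,j}$ by induction on $t$. Therefore $4^j\lambda_{t,j}^2=\sum_{4^j<s\le t}\min\{a_s^2,a_s\lambda_{s,j}\}$ is nonincreasing in $j$, which gives the factor $1/2$.

For $t>k$, dividing \eqref{eq:balance} by $\lambda_{t,j}$ gives
\begin{equation}\label{eq:increments}
k(\lambda_{t,j}-\lambda_{t-1,j})\le\psi(a_t,\lambda_{t,j})\le2k(\lambda_{t,j}-\lambda_{t-1,j});
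\end{equation}
if $\lambda_{t,j}=0$, all three terms vanish. Fix $\tau>0$ and sum the left inequality over the rounds with $\lambda_{t,j}>\tau$. This gives $k\lambda_{T,j}\le k\tau+\sum_t\psi(a_t,\tau)$, so $k\lambda_{T,j}\le K(a;k)$. By the right inequality, the rounds $t>k$ contribute at most $2K(a;k)$ to $\sum_t\psi(a_t,\lambda_{t,j})$. The rounds $t\le k$ contribute at most $K(a;k)$, because $a_t\le\tau+\psi(a_t,\tau)$ for every $\tau>0$.
\end{proof}

\subsection{The pathwise bound}

\begin{proposition}\label{prop:path}
For arbitrary vectors $g_1,\dots,g_T$ and every comparator, Algorithm~1 satisfies
\[
\sum_{t=1}^T\inner{g_t,x_t-u_t}\le11D\,K(a;\Lambda_T).
\]
\end{proposition}
\begin{proof}
Choose $j$ with $k=4^j\le\Lambda_T<4k$. Let $\mathcal T_i$ be the set of rounds at which level $i$ is active. By Lemma~\ref{lem:threshold}, $\mathcal T_0\supseteq\mathcal T_1\supseteq\cdots$. For $t\in\mathcal T_j$, write
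\[
x_t-u_t=\sum_{i<j}(y_{t,i}-y_{t,i+1})+(y_{t,j}-z_{t,j})+(z_{t,j}-u_t).
\]
For $t\notin\mathcal T_j$, let $m\le j$ be the first inactive level and write $x_t-u_t=\sum_{i<m}(y_{t,i}-y_{t,i+1})+(y_{t,m}-u_t)$. The last vector has norm at most $D$. With $f_{t,i}=\inner{g_t,y_{t,i+1}-z_{t,i}}/D$, we obtain
\[
\frac1D\sum_t\inner{g_t,x_t-u_t}\le\sum_{i<j}\sum_{t\in\mathcal T_i}f_{t,i}(w_{t,i}-1)+\sum_{t\in\mathcal T_j}f_{t,j}w_{t,j}+\frac1D\sum_{t\in\mathcal T_j}\inner{g_t,z_{t,j}-u_t}+\sum_{t\notin\mathcal T_j}a_t .
\]
Apply Lemma~\ref{lem:ogd} on $[0,1]$ to each weight, with constant comparator $1$ for $i<j$ and $0$ for $i=j$. Since $|f_{t,i}|\le a_t$, the first two terms total at most
\[
\frac12\sum_{i\le j}\lambda_{T,i}+\frac12\sum_t\ \sum_{i\le j:\,t\in\mathcal T_i}\frac{a_t^2}{\lambda_{t,i}}
\le\lambda_{T,0}+\sum_{t\in\mathcal T_j}\frac{a_t^2}{\lambda_{t,j}}+\sum_{t\notin\mathcal T_j}a_t .
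\]
Indeed, the thresholds decrease by a factor of at least two per level, so each sum over $i$ is at most twice its largest term. For $t\notin\mathcal T_j$ we also used that $a_t^2/\lambda_{t,i}\le a_t$ at an active level.

By Lemma~\ref{lem:ogd} on $\X$, the third term is at most $\Lambda_T\lambda_{T,j}+\frac12\sum_{t\in\mathcal T_j}a_t^2/\lambda_{t,j}$. Now $\psi(a_t,\lambda_{t,j})$ equals $a_t^2/\lambda_{t,j}$ on $\mathcal T_j$ and $a_t$ elsewhere. By Lemma~\ref{lem:threshold}, the total is at most
\[
\lambda_{T,0}+4k\lambda_{T,j}+2\sum_t\psi(a_t,\lambda_{t,j})\le K(a;1)+10K(a;k)\le11K(a;\Lambda_T).\qedhere
\]
\end{proof}

\begin{lemma}[Conversion to moments]\label{lem:moment}
If $\eta\ge0$, $0\le y\le G+\eta$, and $\tau>0$, then
\begin{equation}\label{eq:psi}
\psi(y,\tau)\le2G^2/\tau+2\eta^p\tau^{1-p}.
\end{equation}
Consequently, if $0\le a_t\le G+\eta_t$ with $\eta_t\ge0$, then $K(a;k)\le3G\sqrt{Tk}+3k^{1-1/p}(\sum_t\eta_t^p)^{1/p}$.
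\end{lemma}
\begin{proof}
If $\eta\le\tau$, use $y^2\le2G^2+2\eta^2$ and $\eta^2/\tau\le\eta^p\tau^{1-p}$. If $\eta>\tau$, use $y\le G^2/\tau+\tau+\eta\le G^2/\tau+2\eta$ and $\eta\le\eta^p\tau^{1-p}$. For the second claim, take $\tau=G\sqrt{T/k}+(\sum_t\eta_t^p/k)^{1/p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
\begin{proof}[Proof of part (a)]
Since $x_t-u_t$ is bounded and predictable, \eqref{eq:lin} gives $\E R_T(u)\le\E\sum_t\inner{g_t,x_t-u_t}$. Apply Proposition~\ref{prop:path}, and then Lemma~\ref{lem:moment} with $\eta_t=\norm{\epsilon_t}$. As in \citet{liu}, Jensen's inequality and \eqref{U} give $\E(\sum_t\norm{\epsilon_t}^p)^{1/p}\le\sigma T^{1/p}$. The ceiling $GDT$ is \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of part (b)]
Put
\[
\tau=2G+2\sigma(e^2T/L)^{1/p},\qquad\bar g_t=g_t\one\{a_t\le\tau\},\qquad\xi_t=s_t-\bar g_t .
\]
Let $\tilde x_t$ be the predictable point that Algorithm~1 would play after the inputs $\xi_1,\dots,\xi_{t-1}$. By \eqref{eq:lin},
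\begin{equation}\label{eq:four}
R_T(u)\le\sum_t\inner{\hat g_t,x_t-u_t}+\sum_t\inner{\xi_t,\tilde x_t-u_t}+\sum_t\inner{\bar g_t-\hat g_t,x_t-u_t}+\sum_t\inner{\xi_t,x_t-\tilde x_t}.
\end{equation}

\emph{The filter.} By Markov's inequality, $a_t>\tau/2$ has conditional probability at most $L/(e^2T)$. It therefore happens $L$ or more times with probability at most $\binom TL(L/(e^2T))^L\le e^{-L}$. Outside this event, $2\theta_t(L)\le\tau$ for all $t$, so $\hat g_t\in\{\bar g_t,0\}$. For each integer $r\ge0$, once $L$ norms have fallen in $(2^{-r-1}\tau,2^{-r}\tau]$, no later gradient with norm in this range is discarded. Hence $\sum_t\norm{\bar g_t-\hat g_t}\le2L\tau$.

\emph{Concentration.} If $a_t\le\tau$, then $\xi_t=-\epsilon_t$. If $a_t>\tau$, then $\norm{\xi_t}\le G\le a_t/2\le\norm{\epsilon_t}$. Therefore
\[
\norm{\xi_t}\le\min\{\norm{\epsilon_t},2\tau\},\qquad
\norm{\E_t\xi_t}\le\E_t[a_t\one\{a_t>\tau\}]\le2\sigma^p(\tau/2)^{1-p}=\tau(2\sigma/\tau)^p .
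\]
Let $Y_t$ be either $\inner{\xi_t,x_t-\tilde x_t}/(2D\tau)$ or $(\norm{\xi_t}/(2\tau))^p$. In both cases $|Y_t|\le1$ and $Y_t^2\le(\norm{\epsilon_t}/(2\tau))^p$. Since $(2\sigma/\tau)^p\le L/(e^2T)$, both choices satisfy $|\E_tY_t|+\E_tY_t^2\le L/T$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\E\exp(\sum_tY_t)\le e^L$. Thus $\sum_tY_t\le2L$ except with probability $e^{-L}$.

\emph{Conclusion.} The three exceptional events have total probability at most $\delta$ and do not depend on $u$. Outside them, the last two sums in \eqref{eq:four} total at most $6DL\tau$, and $(\sum_t\norm{\xi_t}^p)^{1/p}\le4\tau L^{1/p}$. Since $\norm{\hat g_t}\le G+\norm{\xi_t}$, Proposition~\ref{prop:path} and Lemma~\ref{lem:moment}, with $\eta_t=\norm{\xi_t}$, apply to each of the first two sums. Hence
\[
R_T(u)\lesssim A_T(\Lambda_T)+D\tau\bigl(L^{1/p}\Lambda_T^{1-1/p}+L\bigr)\lesssim A_T(\Lambda_T)+GD(\Lambda_T+L)+B_T(\Lambda_T)+B_T(L).
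\]
Finally, $GD\Lambda_T\le A_T(\Lambda_T)$ and $L\lesssim\log(1/\delta)$.
\end{proof}

\subsection{Weights and accounts}\label{sec:accounts}
We now use the notation of Algorithm~2. The next two lemmas adapt standard arguments and are proved in Appendix~\ref{app:aux}.

\begin{lemma}[One-sided weights]\label{lem:weight}
Let $|c_t|\le1/2$, $V_t=1+\sum_{s\le t}c_s^2$, $w_1\in[0,1]$, and $w_{t+1}=\Pi_{[0,1]}(w_t-(w_t+V_t^{-2})c_t)$. On every interval $J$,
\[
\sum_{t\in J}w_tc_t\le2,\qquad\sum_{t\in J}(w_t-1)c_t\le1+\log(1+V_{\max J}^2)+\sum_{t\in J}c_t^2 .
\]
\end{lemma}

\begin{lemma}[All intervals and all scales]\label{lem:conc}
Let $\rho\ge1$, $L\ge2$, and $q_{i-1}\ge2q_i>0$ for $i\in\Z$. Let $Y_{t,i}\in[-1,1]$ be adapted and $W_{t,i}\in[0,1]$ predictable, with $|\E_tY_{t,i}|+\E_tY_{t,i}^2\le W_{t,i}q_i/\rho$. With probability at least $1-16e^{-L}/\rho$, for all $i\in\Z$ and all intervals $J\subseteq[T]$,
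\begin{equation}\label{eq:conc}
\sum_{t\in J}Y_{t,i}\le q_i\sum_{t\in J}W_{t,i}+L+2\log(1+q_iT).
\end{equation}
\end{lemma}

For $q>0$ and $0<E\le T$ we have $1+qT\le(1+qE)T/E$, and therefore
\begin{equation}\label{eq:h}
qE+L+2\log(1+qT)\le3qE+h(E).
\end{equation}
The following deterministic lemma says that an account never overcharges by more than a constant factor, and that its shortfall is small on every interval.

\begin{lemma}[One account]\label{lem:account}
Suppose that, for some $q>0$, an account satisfies $\sum_JW_tZ_t\le q\sum_JW_t+L+2\log(1+qT)$ on every interval $J$. Then $\hat q_t\le12q$ for all $t\le T+1$. Moreover, for every $n\in[T]$, every interval $I$ of at most $n$ rounds, and every $k\ge h(n)$,
\begin{equation}\label{eq:shortfall}
\sum_{t\in I}W_t(Z_t-\hat q_t)\lesssim k\log^2(2+qn/k).
\end{equation}
\end{lemma}
\begin{proof}
When a batch closes, \eqref{eq:h} gives $N\le3qE+h(E)\le3qE+N/2$. Hence $2N/E\le12q$, which proves the first claim.

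Put $\kappa=h(n)$. We bound the total $N$ of any batch by considering its totals just before its last round. If $qE\ge1$, then $N<2h(E)\le2L+4\log(qT)$, because the batch has not closed. If $qE<1$, the hypothesis gives $N\le1+L+2\log(1+qT)$. The last round adds at most one. Every batch therefore has
\begin{equation}\label{eq:mass}
N\le1+2L+4\log(1+qT)\le1+2\kappa+4\log(1+qn)\lesssim\kappa\log(2+qn/\kappa).
\end{equation}

All but at most two of the batches that meet $I$ are closed and contained in $I$. Such a batch contributes $N-\hat qE$ to \eqref{eq:shortfall}, where $\hat q$ is the rate during the batch. If this contribution is positive, the rate at least doubles when the batch closes. The new rate is also at least $4h(E)/E\ge4\kappa/n$, and it never exceeds $12q$. So the number of batches with positive contribution is $\lesssim\log(2+qn/\kappa)$.

Together with \eqref{eq:mass}, this proves \eqref{eq:shortfall} for $k=\kappa$. For $k\ge\kappa$, use $\log(2+qn/\kappa)\le\log(2+qn/k)+\log(k/\kappa)$ and $\log^2y\le y$ for $y\ge1$.
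\end{proof}

\subsection{Proofs of Theorem~\ref{thm:interval} and Corollary~\ref{cor:expect}}\label{sec:proof2}
\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $\Delta=\min\{M,\lceil3\log_2M\rceil\}$. Within this proof, put
\[
k=\Lambda_I+h(n),\quad\gamma=\frac2{p-1}\quad\text{(sum rule)};\qquad
k=\Lambda_I+\Delta^3h(n),\quad\gamma=1\quad\text{(max rule)}.
\]
These values of $k$ are at most a numerical multiple of those in the theorem. We show that for each $\rho\ge1$, with probability at least $1-\delta/\rho$,
\begin{equation}\label{eq:rho}
R_I(u)\lesssim\rho^{1/2}A_n(k)+(\gamma\rho)^{1/p}B_n(k)\qquad\text{for all $I$ and $u$}.
\end{equation}
The theorem is the case $\rho=1$.

\emph{Step 1: the good event.} Let $\chi_i=2(G/2^i)^2+2(\sigma/2^i)^p$ and $q_i=4\rho\chi_i$, so that $2\le q_{i-1}/q_i\le4$. By \eqref{eq:psi} and \eqref{C},
\begin{equation}\label{eq:chi}
\E_t\bigl[4^{-i}\norm{g_{t,i}}^2+2^{-i}a_t\one\{a_t>2^i\}\bigr]\le\chi_i .
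\end{equation}
Put $\xi_{t,i}=s_t-g_{t,i}$, and define $\tilde x_{1,i}=x_0$ and $\tilde x_{t+1,i}=\Pi_\X(\tilde x_{t,i}-2^{-i}D\xi_{t,i})$. We apply Lemma~\ref{lem:conc} to the following families, whose moment bounds follow from \eqref{eq:chi}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $Y_{t,i}=\min\{1,4^{-i}a_t^2\}$, with $W_{t,i}=1$. Both conditional moments are at most $\chi_i$.
\item $Y_{t,i}=\inner{\xi_{t,i},x_t-\tilde x_{t,i}}/(D(G+2^i))$, with $W_{t,i}=1$. Since $\E_t\xi_{t,i}=\E_t[g_t\one\{a_t>2^i\}]$, we have $|\E_tY_{t,i}|\le\chi_i$. Also $\E_tY_{t,i}^2\le2G^2/4^i+2\chi_i\le3\chi_i$.
\item For each type of account and each value of $m-i$ in use, $Y_{t,i}=W_tZ_t$, with the account's exposure and with $q_\ac=2^{i-m}q_i$ in place of $q_i$. Both conditional moments are at most $W_t2^{i-m}\chi_i$.
\end{enumerate}
There are $F$ families, so all the resulting inequalities hold with probability at least $1-\delta/\rho$. The rest of the proof is deterministic on this event.

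By Lemma~\ref{lem:account}, the price of $(S,i,m)$ is at most $12\cdot2^iq_i$, which is nonincreasing in $i$. Since $r\in S$ implies $r\le i$, we have $b_{t,r}\le\bar b_r$, where
\[
\bar b_r=24\sum_{i\ge r}2^iq_i\quad\text{(sum rule)},\qquad\bar b_r=24\cdot2^rq_r\quad\text{(max rule)}.
\]

\emph{Step 2: the comparison level.} Fix $I$ and $u$. If $k>n$, then \eqref{eq:lin} gives $R_I(u)\le A_n(k)$, so assume $k\le n$. Summing the geometric series, with $1-2^{1-p}\ge(p-1)/2$, gives
\[
24q_r\le2^{-r}\bar b_r\lesssim\rho(G/2^r)^2+\gamma\rho(\sigma/2^r)^p .
\]
Let $j$ be the least integer with $2^{-j}\bar b_j\le k/n$. Then $q_j\le k/(24n)$ and $G\le2^j$. Minimality gives $2^j\lesssim G\sqrt{\rho n/k}+\sigma(\gamma\rho n/k)^{1/p}$. To prove \eqref{eq:rho}, it thus suffices to show that $R_I(u)\lesssim D2^jk$.

Family (i) and \eqref{eq:h}, applied on $I$ and on $[T]$, give
\begin{equation}\label{eq:energy}
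\sum_{t\in I}4^{-j}\norm{g_{t,j}}^2\lesssim k,\qquad\sum_{t=1}^T4^{-j}\norm{g_{t,j}}^2\lesssim kT/n .
\end{equation}
For $i=j+\lceil\log_2T\rceil$ we have $q_iT\le1/24$. The same family shows that at most $3q_iT+L<2L$ norms exceed $2^i$, so $\theta_t\le2^i\le2T2^j$. Also $b_{t,j}\le\bar b_j\le2^j$. Hence level $j$ is live exactly when $T\theta_t\ge2^j$.

Let $I'$ be the final segment of $I$ on which level $j$ is live. By \eqref{eq:lin},
\begin{equation}\label{eq:split}
R_I(u)\le\sum_I\inner{\xi_{t,j},x_t-u_t}+D\sum_{I\setminus I'}\norm{g_{t,j}}+\sum_{I'}\inner{g_{t,j},y_{t,j}-u_t}+\sum_{I'}\inner{g_{t,j},x_t-y_{t,j}}.
\end{equation}

\emph{Step 3: the first three sums.} Split the first sum at $\tilde x_{t,j}$. Family (ii) gives $\sum_I\inner{\xi_{t,j},x_t-\tilde x_{t,j}}\lesssim D2^jk$. Lemma~\ref{lem:ogd} gives
\[
\sum_I\inner{\xi_{t,j},\tilde x_{t,j}-u_t}\le D2^j\Bigl(\Lambda_I+nG^2/4^j+\sum_I4^{-j}\norm{g_{t,j}}^2\Bigr)\lesssim D2^jk,
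\]
by \eqref{eq:energy} and $nG^2/4^j\le nq_j\le k$.

On $I\setminus I'$ we have $\theta_t<2^j/T$, so at most $2L$ of these rounds have $a_t\ge2^j/T$. The second term is therefore at most $D(2L+1)2^j\lesssim D2^jk$.

Split the third sum at $z_{t,j}$. Lemma~\ref{lem:ogd} and \eqref{eq:energy} give $\sum_{I'}\inner{g_{t,j},z_{t,j}-u_t}\lesssim D2^jk$. By \eqref{eq:update},
\[
\inner{g_{t,j},y_{t,j}-z_{t,j}}=D(w_{t,j}-1)(2^{j+2}c_{t,j}-b_{t,j})\le D2^{j+2}(w_{t,j}-1)c_{t,j}+D2^jk/n .
\]
Since $c_{t,j}^2\le4^{-j}\norm{g_{t,j}}^2+k/n$, \eqref{eq:energy} gives $\sum_{I'}c_{t,j}^2\lesssim k$ and $V_{t,j}\lesssim kT/n$. As $\log(T/n)\le k$, Lemma~\ref{lem:weight} yields $\sum_{I'}(w_{t,j}-1)c_{t,j}\lesssim k$. So the third sum is $\lesssim D2^jk$.

\emph{Step 4: the faster levels.} On $I'$, every live level $r$ has $2^r\ge\theta_t/(2T)\ge2^j/(2T^2)$, so $r\ge j-M$. Call a set $\mathcal C$ of accounts, all with $m\le j$, a \emph{cover} if it has two properties:
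\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item whenever $j-M\le r<m'\le j$, some $(S,i,m)\in\mathcal C$ has $r\in S$ and $i<m'\le m$;
\item each fee $b_{t,r}$ is at least the total price of the accounts in $\mathcal C$ with $r\in S$.
\end{enumerate}
Let $\mathcal C$ be a cover and let $t\in I'$. We claim that
\begin{equation}\label{eq:round}
\inner{g_{t,j},x_t-y_{t,j}}\le\sum_{r<j\text{ live}}w_{t,r}\inner{g_{t,r},z_{t,r}-y_{t,r+1}}+D\sum_{\ac\in\mathcal C}2^{m(\ac)}W_t^\ac Z_t^\ac .
\end{equation}
If $a_t=0$ or $a_t>2^j$, both sides vanish. Otherwise $2^{m'-1}<a_t\le2^{m'}$ for some $m'\le j$, and the first sum on the right equals $\inner{g_t,y_{t,m'}-y_{t,j}}$. The remainder satisfies
\[
\inner{g_t,x_t-y_{t,m'}}\le Da_t\min\Bigl\{1,\sum_{r<m'}w_{t,r}\Bigr\}.
\]
Every account with $i<m'\le m$ has $2^mZ_t=a_t$. By (P1), each live level below $m'$ belongs to such an account in $\mathcal C$. Subadditivity of $\min\{1,\cdot\}$ now proves \eqref{eq:round}.

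The term of level $r$ in \eqref{eq:round} equals $Dw_{t,r}(2^{r+2}c_{t,r}-b_{t,r})$. By (P2), $\sum_{r<j}w_{t,r}b_{t,r}\ge\sum_{\ac\in\mathcal C}2^{m(\ac)}\hat q_t^\ac W_t^\ac$. By Lemma~\ref{lem:weight}, the sum of $w_{t,r}c_{t,r}$ over the live rounds of level $r$ in $I'$ is at most $2$. Summing \eqref{eq:round} over $I'$ therefore gives
\begin{equation}\label{eq:cover}
\frac1D\sum_{I'}\inner{g_{t,j},x_t-y_{t,j}}\le8\cdot2^j+\sum_{\ac\in\mathcal C}2^{m(\ac)}\sum_{I'}W_t^\ac(Z_t^\ac-\hat q_t^\ac).
\end{equation}

\emph{Step 5: the cover.} An account with lower index $i<j$ has $q_\ac n\le q_in\le4^{j-i}k$.

For the sum rule, take the pooled accounts with $j-M\le i<j$ and $m=i+1$. They form a cover. By \eqref{eq:shortfall}, the last term of \eqref{eq:cover} is $\lesssim\sum_{i<j}2^{i+1}k(j-i)^2\lesssim2^jk$.

For the max rule, put $j_0=j-\Delta$ and take two groups of accounts. The first consists of the pooled account with indices $(j_0,j)$ and the single accounts $(i,j)$ with $j_0<i<j$. The second consists of the single accounts $(i,j_0)$ with $j-M\le i<j_0$. Property (P1) holds in each of the cases $r>j_0$, $r\le j_0<m'$, and $m'\le j_0$. Property (P2) holds because each level belongs to at most two of these accounts.

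Apply \eqref{eq:shortfall} to the $\Delta$ accounts of the first group, with $k/\Delta^3\ge h(n)$ in place of $k$. Together they contribute
\[
\lesssim\Delta\cdot2^j\,\frac k{\Delta^3}\log^2(2+4^\Delta\Delta^3)\lesssim2^jk .
\]
The second group is nonempty only if $\Delta<M$, in which case $2^{j_0}\le2^j/M^3$. By \eqref{eq:shortfall}, it contributes $\lesssim M\cdot2^{j_0}kM^2\le2^jk$.

Under either rule, all four terms of \eqref{eq:split} are $\lesssim D2^jk$. This proves \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:expect}]
The algorithm does not depend on $\rho$. For the sum rule, take $\rho=1/s$ in \eqref{eq:rho}, where $s\in(0,1)$. The $(1-s)$-quantile of $R_I(u)$ is then $\lesssim s^{-1/2}A_n(k)+s^{-1/p}B_n(k)/(p-1)$. Integrating over $s$ gives the first bound. For the max rule, the exceptional event contributes at most $GDn/T\le A_n(1)$, by \eqref{eq:lin}.
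\end{proof}

\section{Lower Bounds}
Both theorems hold on every compact convex domain of diameter $D>0$. The first matches the noise term of Theorem~\ref{thm:main}(b) uniformly in $p$, and that of Theorem~\ref{thm:interval}(a) for each fixed $p$.

\begin{theorem}[Movement, location, and confidence]\label{thm:lower}
Let $G,\sigma>0$, $p\in(1,2]$, $n\in[T]$, $\Lambda\ge1$, and $\delta\in(0,1/10]$, and suppose that $k=\Lambda+\log\frac T{n\delta}\le n$. For every learner, even one given all these numbers, there is an instance satisfying \eqref{C} with the following property. With probability greater than $\delta$, some interval $I$ of length $n$ and some comparator with $\Lambda_I\le\Lambda$ have
\[
R_I(u)\ge\tfrac1{256}\min\{B_n(k),\,GDn\}.
\]
\end{theorem}

\begin{theorem}[No numerical constant on intervals]\label{thm:separation}
For every $C\ge1$ there are arbitrarily large horizons $T$ with the following property. For every parameter-free learner there exist $G,\sigma,p$, an instance satisfying \eqref{C}, a fixed interval $I$ of length $n$, and a fixed constant comparator $u$, such that $R_I(u)\ge0$ surely and
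\[
\Pr\Bigl(R_I(u)>C\bigl(A_n(k)+B_n(k)\bigr)\Bigr)\ge\frac17,\qquad k=1+\log(T/n).
\]
\end{theorem}

Thus no parameter-free learner achieves Theorem~\ref{thm:interval}(a) with a numerical constant. Since the regret is nonnegative, the same is true of the first bound in Corollary~\ref{cor:expect}. In contrast, \citet{agg2} attains that expected bound with a numerical constant when $G,\sigma,p$ are known.

As in \citet{agg1}, we work along a diameter. Choose $x^-,x^+\in\X$ at distance $D$, and put $v=(x^+-x^-)/D$ and $\zeta(x)=\inner{v,x-x^-}/D=1+\inner{v,x-x^+}/D$. Then $\zeta(x^-)=0$, $\zeta(x^+)=1$, and $0\le\zeta\le1$ on $\X$. The loss of \emph{slope} $s$ is $sD\zeta(x)$, and its gradient is $sv$. We also use that a Bernoulli variable $\beta$ of mean $q\in(0,1]$ satisfies
\begin{equation}\label{eq:bern}
\E|\beta/q-1|^p\le q^{1-p}+1\le2q^{1-p}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
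We use the rare-revelation oracle of \citet{agg1}, with a revelation probability $q$ that depends on $k$. Take $N$ consecutive blocks of length $m$, followed by zero losses and zero observations. Let $\mu=\min\{G,\sigma q^{1-1/p}/2\}$. Each block has an independent uniform sign $\nu$, losses of slope $\nu\mu$, and observations $\nu\mu(\beta_t/q)v$, where the $\beta_t$ are independent Bernoulli variables of mean $q$. For every choice of signs, \eqref{eq:bern} gives \eqref{C}. On each block the comparator is the minimizing point among $x^\pm$, and afterwards it stays fixed. Every round then has nonnegative regret.

Call a block \emph{bad} if its regret is at least $\mu Dm/2$. If all its $\beta_t$ vanish, the learner's decisions in the block are the same under both signs, and the two possible regrets add up to $\mu Dm$. Given the past, a block is therefore bad with probability at least $\frac12(1-q)^m$. Put $\kappa=\log\frac T{n\delta}$.

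If $\kappa\ge\Lambda$, take $m=n$, $N=\lfloor T/n\rfloor$, and $q=\kappa/(8n)$. Then $(1-q)^n\ge e^{-\kappa/4}$ and $N\ge(T/(2n))^{1/4}$. Some block is bad with probability at least
\[
1-\exp\bigl(-\tfrac12Ne^{-\kappa/4}\bigr)\ge1-\exp\bigl(-\tfrac12(\delta/2)^{1/4}\bigr)\ge\tfrac14(\delta/2)^{1/4}>\delta,
\]
and we take $I$ to be such a block.

If $\kappa<\Lambda$, take $I=[n]$, $N=\lfloor\Lambda\rfloor$, $m=\lfloor n/N\rfloor$, and $q=1/(2m)$. Then $\Lambda_I\le N\le\Lambda$. The fraction of bad blocks has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7>\delta$. On that event $R_I\ge\mu DNm/16\ge\mu Dn/32$.

In both cases $q\ge k/(16n)$, so $\mu Dn\ge\min\{GDn,B_n(k)/8\}$. The probabilities above are averages over the signs, so some fixed choice of signs does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Fix an integer $H>(32C)^2$.

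\emph{The tree.} We build a tree of dyadic subintervals of $(0,1]$. The root is $(0,1]$, the nodes at depths $0,\dots,H-1$ are internal, and the nodes at depth $H$ are leaves. Nodes are visited depth first, with children taken \emph{from right to left}. On visiting an internal node $\nd$, choose an integer $d_\nd\ge0$ such that $d_\nd\ge Hr$ whenever a leaf of length $2^{-r}$ has already been visited. Then split $\nd$ into finitely many equal dyadic children of length at most $2^{-d_\nd}/(4H)$. The construction terminates, by induction on the height of a subtree. It guarantees that
\begin{equation}\label{eq:tree}
d_\nd\ge Hr\quad\text{whenever $\nd$ lies entirely to the left of a leaf of length $2^{-r}$}.
\end{equation}
Scale the tree by a power of two $T$, so that nodes become intervals of rounds. Take $T$ so large that $m_\nd=T2^{-d_\nd}\ge1$ for all internal nodes, and that every leaf has length $T2^{-r}\ge H^2(1+r)$.

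\emph{The instances.} For each internal node $\nd$ and each $t\in\nd$, let $\beta_{t,\nd}$ be an independent Bernoulli variable of mean $1/m_\nd$. For a set $\mathcal P$ of such pairs $(t,\nd)$, let
\[
g_t=\Bigl(-\frac H2+\sum_{\nd:\,(t,\nd)\in\mathcal P}m_\nd\beta_{t,\nd}\Bigr)v,
\]
and let the slope of $\ell_t$ be the mean of the bracket. Each round lies in $H$ internal nodes, so this is an unbiased instance with $G=H/2$. Its noise is independent across rounds. The \emph{full} instance uses all pairs and has slope $H/2$ throughout. Let $\bar\zeta_J$ denote the average of $\zeta(x_t)$ over $t\in J$.

\emph{Case 1: $\E\bar\zeta_{[T]}\ge1/4$ on the full instance.} Then $\bar\zeta_{[T]}\ge1/8$ with probability at least $1/7$, and on that event $R_T(x^-)=\frac H2DT\bar\zeta_{[T]}\ge HDT/16$. The noise variance is at most $\sum_{\nd\ni t}m_\nd\le HT$, so \eqref{C} holds with $p=2$ and $\sigma^2=HT$. For these parameters $A_T(1)+B_T(1)\le2\sqrt H\,DT$. The claim follows with $I=[T]$, because $\sqrt H/32>C$.

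\emph{Case 2: otherwise.} The leaves partition $[T]$, so some leaf $I$, of length $n=T2^{-r}$, has $\E\bar\zeta_I<1/4$ on the full instance. Form a new instance by two deletions. First delete all pairs with $t$ after $I$. Then, for each of the $H$ internal ancestors $\nd$ of $I$, delete the pairs $(t,\nd)$ with $t$ in the child of $\nd$ that contains $I$.

That child has at most $m_\nd/(4H)$ rounds. Hence, with probability at least $3/4$, all deleted variables up to the end of $I$ are zero. On this event the two instances, coupled with the same seed and the same Bernoulli variables, produce the same decisions on $I$. So $\E\bar\zeta_I\le1/2$ on the new instance. No pair with $t\in I$ survives, so its slope on $I$ is $-H/2$. Thus $R_I(x^+)=\frac H2Dn(1-\bar\zeta_I)$ is nonnegative, and it is at least $HDn/16$ with probability at least $1/7$.

It remains to bound the rate for the new instance. Only rounds before $I$ have noise. At such a round $t$, exactly one ancestor of $I$ keeps its pair, namely the deepest one containing $t$, and it has $m_\nd\le T$. Every other node that keeps its pair lies entirely to the left of $I$, so $m_\nd\le T2^{-Hr}$ by \eqref{eq:tree}.

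Take $p=1+1/r\in(1,2]$. Independent centered variables satisfy $\E|\sum X_i|^p\le2\sum\E|X_i|^p$ \citep{vbe}. With \eqref{eq:bern}, this gives
\[
\E_t\norm{\epsilon_t}^p\le4T^{p-1}(1+H2^{-H})\le6T^{p-1}=:\sigma^p .
\]
Since $k=1+r\log2\le2^r$, we have $(Tk/n)^{p-1}\le4$. Therefore
\[
B_n(k)=Dn\bigl(6(Tk/n)^{p-1}\bigr)^{1/p}\le24Dn,\qquad A_n(k)=\tfrac H2D\sqrt{nk}\le Dn .
\]
The claim follows because $H/16>25C$.
\end{proof}

\section{Conclusion}
On the whole horizon, not knowing $G$, $\sigma$, $p$, the path length, or $T$ costs only a numerical factor. Under conditional moments, confidence $1-\delta$ adds $\log(1/\delta)$ to the normalized path length in the noise term. On all intervals, the known-parameter rate is attainable for each fixed $p$, but not with a constant uniform in $p$.

Some finer questions remain. Theorem~\ref{thm:separation} forces only very slow growth of the constant, so the factors $1/(p-1)$ and $(\log\log8T)^3$ in Theorem~\ref{thm:interval} may be far from the best possible. Theorem~\ref{thm:lower} concerns the noise term, and we have not determined the optimal dependence on $\delta$ of the terms proportional to $G$.

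\appendix
\section{Proofs of Lemmas~\ref{lem:ogd}, \ref{lem:weight}, and~\ref{lem:conc}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:ogd}]
Nonexpansiveness of the projection gives
\[
\inner{f_t,z_t-u_t}\le\frac{\lambda_t}{2D}\bigl(\norm{z_t-u_t}^2-\norm{z_{t+1}-u_t}^2\bigr)+\frac{D\norm{f_t}^2}{2\lambda_t}.
\]
Sum over $t$, using $\lambda_1\norm{z_1-u_1}^2\le\lambda_1D^2$ and, for $t\ge2$,
\[
\lambda_t\norm{z_t-u_t}^2-\lambda_{t-1}\norm{z_t-u_{t-1}}^2\le(\lambda_t-\lambda_{t-1})D^2+2D\lambda_n\norm{u_t-u_{t-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Fix $u\in\{0,1\}$ and put $\alpha_t=V_t^{-2}$. For $w>-\alpha_t$, define
\[
\Phi_t(w)=\int_u^w\frac{y-u}{y+\alpha_t}\,dy=w-u-(u+\alpha_t)\log\frac{w+\alpha_t}{u+\alpha_t},\qquad
\bar\Phi_t=\int_0^1\frac{|y-u|}{y+\alpha_t}\,dy .
\]
The function $\Phi_t$ is nonnegative and increases as $w$ moves away from $u$, so projection onto $[0,1]$ does not increase it. Before projection, the update multiplies $w_t+\alpha_t$ by $1-c_t$. Since $-\log(1-c)\le c+c^2$ for $|c|\le1/2$,
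\[
\Phi_t(w_{t+1})-\Phi_t(w_t)\le-(w_t+\alpha_t)c_t-(u+\alpha_t)\log(1-c_t)\le-(w_t-u)c_t+(u+\alpha_t)c_t^2 .
\]
On $[0,1]$ we have $\Phi_t\le\bar\Phi_t$. As $\alpha_t$ is nonincreasing, we also have $\Phi_t-\Phi_{t-1}\le\bar\Phi_t-\bar\Phi_{t-1}$ there. Summing over $J$ gives
\[
\sum_J(w_t-u)c_t\le\bar\Phi_{\max J}+\sum_J(u+\alpha_t)c_t^2 .
\]
Now $\sum_t\alpha_tc_t^2=\sum_t(V_t-V_{t-1})/V_t^2\le1$. Finally, $\bar\Phi_t\le1$ if $u=0$, and $\bar\Phi_t\le\log(1+1/\alpha_t)$ if $u=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $i$, drop it from the notation, and put $X_t=Y_t-W_tq/\rho$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\E_te^{X_t}\le1$. Also $-\E_tX_t\le2q/\rho$. The cumulative-sum statistic of \citet{page}, defined by $Q_0=0$ and $Q_t=\max\{0,Q_{t-1}+X_t\}$, is at least $\sum_{s\in J}X_s$ for every interval $J$ ending at $t$.

The function $f(y)=e^y-1-y$ is nonnegative and vanishes at zero, so
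\[
\E_tf(Q_t)\le\E_tf(Q_{t-1}+X_t)\le f(Q_{t-1})+2q/\rho .
\]
Hence $f(Q_t)+2q(T-t)/\rho$ is a nonnegative supermartingale. Let $x=L+2\log(1+qT)\ge2$, so that $f(x)\ge e^x/2$. The maximal inequality for nonnegative supermartingales gives
\[
\Pr\Bigl(\max_{t\le T}Q_t\ge x\Bigr)\le\frac{2qT}{\rho f(x)}\le\frac{4e^{-L}}\rho\cdot\frac{qT}{(1+qT)^2}\le\frac{4e^{-L}}\rho\min\Bigl\{qT,\frac1{qT}\Bigr\}.
\]
Since $q_{i-1}\ge2q_i$, these minima sum to at most $4$ over $i\in\Z$. A union bound gives \eqref{eq:conc}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aggarwal(2026a)]{agg1} V.~Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.
\bibitem[Aggarwal(2026b)]{agg2} V.~Aggarwal. Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258, 2026.
\bibitem[Carmon and Hinder(2024)]{ch} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
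\bibitem[Cesa-Bianchi et~al.(2007)]{prod} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Cutkosky(2019)]{cut19} A.~Cutkosky. Artificial constraints and hints for unbounded online learning. \emph{COLT}, 2019.
\bibitem[Cutkosky(2020)]{cut20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem[Daniely et~al.(2015)]{daniely} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Daniely and Mansour(2019)]{dm} A.~Daniely and Y.~Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. \emph{ALT}, 2019.
\bibitem[de~Rooij et~al.(2014)]{adahedge} S.~de~Rooij, T.~van Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.
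\bibitem[Gokcesu and Kozat(2024)]{gokcesu} H.~Gokcesu and S.~S. Kozat. Universal online convex optimization with minimax optimal second-order dynamic regret. \emph{IEEE Transactions on Automatic Control}, 2024.
\bibitem[Jacobsen and Cutkosky(2022)]{jc} A.~Jacobsen and A.~Cutkosky. Parameter-free mirror descent. \emph{COLT}, 2022.
\bibitem[Kapralov and Panigrahy(2011)]{kp} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. \emph{NeurIPS}, 2011.
\bibitem[Liu(2025)]{liu} Z.~Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.
\bibitem[Lugosi and Mendelson(2021)]{lm} G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Montgomery-Smith(1990)]{ms} S.~Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the AMS}, 109, 1990.
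\bibitem[Nemirovski et~al.(2009)]{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 2009.
\bibitem[Page(1954)]{page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem[Sani et~al.(2014)]{sani} A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. \emph{NeurIPS}, 2014.
\bibitem[von Bahr and Esseen(1965)]{vbe} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 1965.
\bibitem[Yang et~al.(2024)]{ylw} Y.~Yang, K.~Lu, and L.~Wang. Online distributed optimization with clipped stochastic gradients: high probability bound of regrets. arXiv:2401.14776, 2024.
\bibitem[Zhang and Cutkosky(2022)]{zc} J.~Zhang and A.~Cutkosky. Parameter-free regret in high probability with heavy tails. \emph{NeurIPS}, 2022.
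\bibitem[Zhang et~al.(2018)]{ader} L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
\bibitem[Zhang et~al.(2020)]{zly} L.~Zhang, S.~Lu, and T.~Yang. Minimizing dynamic regret and adaptive regret simultaneously. \emph{AISTATS}, 2020.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
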